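# The Memory Cost of Private Counting: Why Continual Release Takes (5/4) log n Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting $n$ bits takes $\log_2 n$ bits of memory, but accurate differentially private counters also store noise in order to cancel it later. We determine the leading-order memory cost of privacy for arbitrary streaming mechanisms, which may be nonlinear, data-dependent and time-varying. With a free public transcript and $b$ secret bits per coordinate, the optimal error under approximate differential privacy is $1+\sqrt n\,2^{-2b}$ for binary inputs and $1+\sqrt n\,2^{-2b/3}$ for real inputs, up to factors $n^{o(1)}$. The thresholds for polylogarithmic error are therefore $\frac14\log_2 n$ and $\frac34\log_2 n$ secret bits per coordinate. The second threshold applies to correlated-noise generators for private training. When past outputs cannot be reread, private continual counting with error $n^{o(1)}$ has space complexity $(\frac54+o(1))\log_2 n$ bits. The lower bounds charge the posterior covariance of each pair of inputs to the state held midway between them. The upper bounds use a hierarchy of restarted random walks.

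## 1 Introduction

How much must an algorithm remember in order to count privately? Adding independent noise to each of $n$ inputs needs no secret memory and gives error of order $\sqrt n$. The binary tree mechanism reaches polylogarithmic error by storing $O(\log n)$ numbers (Dwork et al., 2010; Chan et al., 2011). Private training with correlated noise runs one such counter per model parameter (Kairouz et al., 2021), so this storage is multiplied by the size of the model.

Prior work gives increasingly compact noise generators and asks how far their space can be reduced (Dvijotham et al., 2024; Pillutla et al., 2025). It usually treats a real number as one unit of memory. Lower bounds in that accounting must restrict the algorithm, for example to continuous operations that compute a given convolution (Andersson and Yehudayoff, 2025). Unconditional space lower bounds are known for other private streaming problems (Epasto et al., 2026), but they leave the basic questions about counting open. Does privacy increase its leading-order space complexity? How much accuracy can each secret bit buy, if any mechanism is allowed? Appendix B discusses the earlier results.

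We study the posterior law of random inputs given the transcript. Privacy keeps each input uncertain, while accuracy nearly determines their sum. The inputs must therefore be negatively correlated under the posterior. Inputs before and after a given time become independent once the state at that time is revealed, so the states must carry this correlation. Measuring the information needed to carry it leads to three results.

1. **Every accurate private counter needs logarithmically many secret bits.** Error $\alpha$ requires about $\frac14\log_2(n/\alpha^2)$ secret bits per coordinate for binary inputs (Theorem 1), and about $\frac34\log_2(n/\alpha^2)$ for real inputs (Theorem 2).

2. **Restarted random walks attain both constants.** Theorem 3 gives the mechanisms. Corollary 4 gives the optimal error exponent at every memory budget.

3. **Privacy raises the total space of continual counting by one quarter.** When outputs cannot be reread, the space complexity is $(\frac54+o(1))\log_2 n$ bits (Corollary 5).

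## 2 Problem setup

The input is a stream $x_1,\dots,x_n\in\mathcal X^d$, where $\mathcal X=\{0,1\}$ (*binary inputs*) or $\mathcal X=[0,1]$ (*real inputs*). Its prefix sums are $c_t=x_1+\dots+x_t$. A *mechanism* starts from a possibly random state $s_0$, independent of the input. At step $t$ it draws

$$(y_t,s_t)\sim \mathcal K_t(\,\cdot\mid x_t,s_{t-1},y_1,\dots,y_{t-1}).\tag{1}$$

The probability kernels $\mathcal K_t$ are arbitrary. The message $y_t$ lies in a standard Borel space and includes an estimate $\hat c_t\in\mathbb R^d$. Time and computation within a step are free, and past randomness is available only if it was stored or published.

The mechanism uses **$b$ secret bits per coordinate** if each $s_t$ lies in a set of at most $2^{bd}$ elements. All coordinates share this state. If the kernels also ignore $y_1,\dots,y_{t-1}$, it uses **$b$ total bits per coordinate**. This is the usual streaming model with a free clock.

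Two streams are neighbors if they differ in one entry $x_{t,i}$. The mechanism is **$(\varepsilon,\delta)$-private** if the transcript $y=(y_1,\dots,y_n)$ satisfies
$$\Pr_x[y\in F]\le e^\varepsilon\Pr_{x'}[y\in F]+\delta$$
for all neighbors $x,x'$ and all events $F$. It has **error $\alpha\ge1$** if $\mathbb E\|\hat c_t-c_t\|^2\le d\alpha^2$ for every stream and every $t$.

We write
$$\Lambda=n/\alpha^2$$
for the reduction in variance relative to independent noise. The symbol $C_\varepsilon$ denotes a constant that depends only on $\varepsilon$ and may change between occurrences.

## 3 Theory

### 3.1 Binary inputs need a quarter of a secret bit for each halving of the variance

> *Reducing the variance by a factor $\Lambda$ requires $\Lambda^{1/4-o(1)}$ secret states for a single counter.*

With $b=0$, each message depends only on the current input and on public information. This is the situation of the local model, where error of order $\sqrt n$ is unavoidable (Beimel et al., 2008; Chan et al., 2012). Theorem 1 limits how quickly secret memory can lower this error.

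**Theorem 1 (Secret memory for binary inputs).** *Suppose an $(\varepsilon,\delta)$-private mechanism for binary inputs has error $\alpha$ and uses $b$ secret bits per coordinate. If $\Lambda\ge16$ and $\delta\le1/\ln n$, then*
$$b\ \ge\ \frac14\log_2\Lambda-C_\varepsilon\frac{\ln\Lambda}{\ln\ln\Lambda}.$$

The proof uses the accuracy of the final estimate only. The bound therefore also holds for releasing a single sum, with arbitrary public messages along the way.

The constant $1/4$ is the product of two factors of $1/2$. The covariances over unordered pairs of inputs must cancel half of the sum of the variances. Under Gaussian observations, information then accumulates at half the rate of explained variance.

### 3.2 Real inputs triple the cost

> *Retaining the low-order digits of real inputs costs a further $\frac12\log_2\Lambda$ bits, and the two costs add.*

A finite state must round a real input at every step, and the rounding errors accumulate. This suggests a precision of $\Lambda^{-1/2}$. Theorem 2 shows that the bits used for this precision cannot also carry the long-range correlation.

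**Theorem 2 (Secret memory for real inputs).** *Under the assumptions of Theorem 1, but for real inputs,*
$$b\ \ge\ \frac34\log_2\Lambda-C_\varepsilon\sqrt{\ln\Lambda}.$$

This covers every generator of data-independent additive noise for private training with unit clipping norm. Such noise hides any shift of Euclidean norm at most one in a single step, so it hides a change to one entry in $[0,1]$. No quantized, sketched or low-rank representation of its buffers can use fewer bits than Theorem 2 requires.

### 3.3 Restarted random walks attain both bounds

> *A register with about $\sqrt m$ values can hide a unit change for $m^2$ steps.*

A register of range about $\sqrt m$ can follow a random walk for $m$ steps. It can then restart from a fresh value of variance about $m$. Carrying a unit shift through one restart costs about $1/m$ in relative entropy, so $m$ restarts are affordable. After these $m^2$ steps, the shift passes to a slower register.

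**Theorem 3 (Mechanisms with few secret bits).** *Let $n\ge16$, $\varepsilon>0$, $0<\delta<1$ and $\mathcal L=\ln(n/\delta)$. For all integers $m\ge2$ and $1\le k\le\ln n$, there is an $(\varepsilon,\delta)$-private mechanism with error*
$$\alpha\le C_\varepsilon\mathcal L^{5/2}\left(\sqrt m+\frac{\sqrt n}{m^k}\right)$$
*that uses at most $c\log_2(m^{2k})+C_\varepsilon k\ln\mathcal L$ secret bits per coordinate. Here $c=\frac14$ for binary inputs and $c=\frac34$ for real inputs. Its noise is additive and independent of the data.*

The three theorems together determine the tradeoff.

**Corollary 4 (Optimal error at a fixed memory budget).** *Fix $\varepsilon,\beta>0$ and let $n^{-O(1)}\le\delta\le1/\ln n$. Let $\alpha^\ast$ be the infimum of the errors of $(\varepsilon,\delta)$-private mechanisms with $\beta\log_2n$ secret bits per coordinate. As $n\to\infty$, uniformly in $d$,*
$$\alpha^\ast=\begin{cases}n^{\max\{1/2-2\beta,\,0\}+o(1)}&\text{for binary inputs},\\[2pt] n^{\max\{1/2-2\beta/3,\,0\}+o(1)}&\text{for real inputs}.\end{cases}$$
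*The error is polylogarithmic when $\beta>\frac14$ for binary inputs, and when $\beta>\frac34$ for real inputs.*

Thus data-dependent noise and joint compression of coordinates do not improve the exponent.

### 3.4 The secret bits come in addition to the count

> *A private counter that cannot reread its outputs pays for both the count and the secret state.*

**Corollary 5 (Space complexity of private continual counting).** *Fix $\varepsilon>0$ and let $n^{-O(1)}\le\delta\le1/\ln n$. Every $(\varepsilon,\delta)$-private mechanism for binary inputs with error $n^{o(1)}$ uses at least $(\frac54-o(1))\log_2n$ total bits per coordinate. Conversely, $(\frac54+o(1))\log_2n$ total bits per coordinate suffice for error $n^{o(1)}$. For every fixed $\theta>0$, $(\frac54+\theta)\log_2n$ suffice for polylogarithmic error.*

For comparison, exact continual counting needs only $n+1$ states, and so does private release of the final count alone.

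## 4 Conclusion

The results determine the leading constant in the memory and the exponent of the error. They do not determine the polylogarithmic factors, or the number of real-valued buffers needed for the best constant in the error. The lower bounds cover pure differential privacy, but the matching mechanisms need $\delta>0$. Privacy here is information-theoretic and is stated for streams fixed in advance. Regenerating noise from a short pseudorandom seed, as in Kalinin et al. (2026), gives a computational guarantee to which the lower bounds do not apply.

## Appendix A. Proofs

Entropies are in nats. A subscript such as $-a$ denotes all components other than $a$. We write $\operatorname{mmse}(Z\mid U)=\mathbb E\|Z-\mathbb E[Z\mid U]\|^2$ and use two standard facts.

First, an integer-valued $Z$ satisfies $H(Z\mid U)\le\frac12\ln\big(2\pi e(\operatorname{mmse}(Z\mid U)+\frac1{12})\big)$. This is the discrete maximum-entropy bound (Cover and Thomas, 2006) followed by Jensen's inequality. For $K\ge1$ it gives
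$$\operatorname{mmse}(Z\mid U)\le K\quad\Longrightarrow\quad H(Z\mid U)\le\tfrac12\ln K+\tfrac32.\tag{2}$$
By concavity, (2) also holds when the error and the entropy are each averaged over several variables.

Second, let $Z$ be a finitely supported random vector. Put $\xi^\lambda=\sqrt\lambda Z+g$, where $g$ is standard Gaussian and independent of $(Z,W)$. The identity of Guo, Shamai and Verdú (2005), applied conditionally on $W$, states that
$$I(Z;\xi^1\mid W)=\frac12\int_0^1\operatorname{mmse}(Z\mid\xi^\lambda,W)\,d\lambda.\tag{3}$$

### A.1 Posterior correlation and the information in a state

**Lemma 1 (Posterior of a private mechanism).** *Run an $(\varepsilon,\delta)$-private mechanism on independent, finitely supported entries.*

*(a) Given $(y,s_\tau)$, the inputs $x_{\le\tau}$ and $x_{>\tau}$ are independent. This remains true after conditioning on any fixed set of entries. Given $(y,s_0,\dots,s_n)$, all the $x_t$ are independent, and the law of $x_t$ depends only on $(y,s_{t-1},s_t)$.*

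*(b) If the entry $x_e$ is uniform on $q$ values, then $H(x_e\mid y,x_{-e})\ge\ln q-\varepsilon-\ln2-2\delta\ln q$.*

*(c) Let $x_e$ be a uniform bit, and let $V$ be a function of $(y,x_{-e})$ and independent randomness. Put $\kappa=1/(1+2e^\varepsilon)$. Then $\Pr[x_e=1\mid V]\in[\kappa,1-\kappa]$ with probability at least $1-4\delta$.*

*Proof.* For fixed $y_{<t}$, the finitely many laws in (1) have densities with respect to their sum. The posterior of the inputs and states given $y$ is therefore proportional to a product
$$\pi(s_0)\prod_t\phi_t^y(s_{t-1},x_t,s_t).$$
Fixing states splits this product, and fixing entries multiplies individual factors by indicators. This proves (a).

Suppose $P(F)\le e^\varepsilon Q(F)+\delta$ for all $F$. The event $F_0=\{dP>2e^\varepsilon dQ\}$ satisfies $P(F_0)\le P(F_0)/2+\delta$, so
$$Q(F_0)\le P(F_0)\le2\delta.$$
For (b), let $P$ be the law of $(y,x_{-e})$ given a value of $x_e$, and let $Q$ be its unconditional law. Privacy and independence of the entries give the required inequality. Since $dP/dQ\le q$, we obtain $D(P\|Q)\le\ln(2e^\varepsilon)+2\delta\ln q$. Averaging over $x_e$ proves (b). For (c), apply the displayed bound to the laws of $V$ given $x_e=0$ and given $x_e=1$, in both orders. ∎

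The next lemma is the main step in both lower bounds.

**Lemma 2 (Information forced by a nearly known sum).** *Let $X_1,\dots,X_N\in\mathbb Z^d$ have $Nd$ independent, finitely supported entries, each of variance at most $K$, where $K\ge1$. Let $W$ be a random variable. Let $S_1,\dots,S_N$ be finitely supported, with $X_{<i}$ and $X_{>i}$ independent given $(W,S_i)$. Suppose that, for some $\gamma,\nu\ge0$,*
$$\frac1{Nd}\sum_aH(X_a\mid X_{-a},W)\ge\frac12\ln K-\gamma,\qquad \operatorname{mmse}\Big(\sum_aX_a\,\Big|\,W\Big)\le\nu Nd.$$
*For an integer $w\ge0$, put $T_i=\{a\in[N]:|a-i|>w\}$. Then*
$$\frac1{Nd}\sum_iI(S_i;X_{T_i}\mid W)\ \ge\ \frac14\ln K-4(w+1)(\gamma+2)-\frac\nu4.$$

*Proof.* We observe $X$ through a Gaussian channel and show that distant pairs have a large negative total covariance. We then charge each pair to its midpoint and integrate over the channel strength.

Let $\xi_a^\lambda=\sqrt\lambda X_a+g_a$ with independent standard Gaussian vectors $g_a$. Define the $N\times N$ matrix
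$$M_\lambda(a,a')=\mathbb E\operatorname{tr}\operatorname{Cov}(X_a,X_{a'}\mid\xi^\lambda,W).$$

*Step 1: distant pairs are negatively correlated.* Estimate each entry of $X$ by the best affine function of its own observation. The errors are independent and centered, with variances at most $K/(1+\lambda K)$. Conditional expectation does at least as well for every linear combination of the $X_a$. Hence
$$G_\lambda:=\frac{dK}{1+\lambda K}I_N-M_\lambda\succeq0.$$
The chain rule gives $H(X\mid W)\ge Nd(\frac12\ln K-\gamma)$. Each entry has mean squared error at most one given $\xi^1$, so (2) gives $H(X\mid\xi^1,W)\le\frac32Nd$. By (3),
$$\frac12\int_0^1\operatorname{tr}G_\lambda\,d\lambda=\frac{Nd}2\ln(1+K)-I(X;\xi^1\mid W)\le Nd(\gamma+2).\tag{4}$$

Since $G_\lambda(a,a')\le\frac12(G_\lambda(a,a)+G_\lambda(a',a'))$, the entries of $G_\lambda$ with $|a-a'|\le2w+1$ sum to at most $(4w+3)\operatorname{tr}G_\lambda$. All entries of $M_\lambda$ sum to $\operatorname{mmse}(\sum_aX_a\mid\xi^\lambda,W)\le\nu Nd$. By symmetry of $M_\lambda$,
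$$-\sum_{a'-a\ge2w+2}M_\lambda(a,a')\ \ge\ \frac12\left(\frac{NdK}{1+\lambda K}-(4w+3)\operatorname{tr}G_\lambda-\nu Nd\right).\tag{5}$$

*Step 2: each pair is charged to its midpoint.* Fix $i$. Let $B_i=[N]\setminus T_i$, and let $\mathcal F$ be generated by $(\xi^\lambda_{T_i},W)$. For $a\in T_i$, define
$$\Delta_a=\mathbb E[X_a\mid\mathcal F,S_i]-\mathbb E[X_a\mid\mathcal F],\qquad \Delta'_a=\mathbb E[X_a\mid\xi^\lambda,W]-\mathbb E[X_a\mid\mathcal F],$$
and put $u^i_a(\lambda)=\mathbb E\|\Delta_a\|^2+\mathbb E\|\Delta'_a\|^2$.

Let $a<i-w$ and $a'>i+w$. Each observation in $\xi^\lambda_{T_i}$ concerns only one side of $i$, so $X_a$ and $X_{a'}$ are independent given $(\mathcal F,S_i)$. Two applications of the law of total covariance give
$$\mathbb E\langle\Delta_a,\Delta_{a'}\rangle=\mathbb E\operatorname{tr}\operatorname{Cov}(X_a,X_{a'}\mid\mathcal F)=M_\lambda(a,a')+\mathbb E\langle\Delta'_a,\Delta'_{a'}\rangle.$$
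Consequently $-M_\lambda(a,a')\le\frac12(u_a^i(\lambda)+u_{a'}^i(\lambda))$.

Assign each pair with $a'-a\ge2w+2$ to $i=\lfloor(a+a')/2\rfloor$. Then $a<i-w$ and $a'>i+w$. The pairs assigned to $i$ have $a+a'\in\{2i,2i+1\}$, so each index occurs in at most two of them. Therefore
$$-\sum_{a'-a\ge2w+2}M_\lambda(a,a')\ \le\ \sum_i\sum_{a\in T_i}u^i_a(\lambda).\tag{6}$$

*Step 3: the charges integrate to mutual information.* Let $U$ be $S_i$ or $X_{B_i}$. Apply (3) to $X_{T_i}$ with side information $W$, and again with $(W,U)$. Subtracting gives
$$\frac12\int_0^1\sum_{a\in T_i}\mathbb E\big\|\mathbb E[X_a\mid\mathcal F,U]-\mathbb E[X_a\mid\mathcal F]\big\|^2d\lambda=I(U;\xi^1_{T_i}\mid W)\le I(U;X_{T_i}\mid W).$$
For $U=S_i$, the summand is $\mathbb E\|\Delta_a\|^2$. For $U=X_{B_i}$, it is at least $\mathbb E\|\Delta_a'\|^2$, because $\xi^\lambda_{B_i}$ is a function of $X_{B_i}$ and independent noise. Combining this with (4), (5) and (6) yields
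$$\frac1{Nd}\sum_i\big[I(S_i;X_{T_i}\mid W)+I(X_{B_i};X_{T_i}\mid W)\big]\ge\frac14\ln K-\frac{4w+3}2(\gamma+2)-\frac\nu4.$$

It remains to remove the second information term. Subadditivity and the chain rule give
$$I(X_{B_i};X_{T_i}\mid W)\le\sum_{a\in B_i}\big[H(X_a)-H(X_a\mid X_{-a},W)\big].$$
The brackets are nonnegative, and by (2) their sum over all $a$ is at most $Nd(\gamma+2)$. Each $a$ belongs to at most $2w+1$ of the sets $B_i$. Subtracting $(2w+1)(\gamma+2)$ from the preceding bound proves the lemma. ∎

### A.2 Lower bounds on secret memory

Write $\ell=\ln\Lambda$. By enlarging $C_\varepsilon$, we may assume $\ell\ge16$ in both proofs.

#### A.2.1 Proof of Theorem 1

A single bit has too little entropy for Lemma 2 to be useful. We therefore reveal the inputs in increasingly sparse random layers, and apply the lemma to block sums within each layer. The losses caused by posterior dependence telescope across the layers.

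*Step 1: inputs and layers.* Put $K=\lceil\sqrt\ell\,\rceil\ge4$ and $J=\lfloor\log_K(\Lambda/2)\rfloor$. Let $n'$ be the largest multiple of $K^J$ that is smaller than $n$, so $n'\ge n/2$. Take the entries at times up to $n'$ to be independent uniform bits, and set later entries to zero.

Give each entry $e\in[n']\times[d]$ a label $\rho_e\in\{0,1,\dots\}$ with $\Pr[\rho_e\ge j]=K^{-j}$. The labels are independent of each other and of the run of the mechanism. Define
$$W_j=\big(y,\rho,(x_e)_{\rho_e<j}\big),\qquad V_j(e)=\big(y,\rho_{-e},(x_{e'})_{e'\ne e,\ \rho_{e'}<j}\big),$$
and let $\eta_j$ be the average of $H(x_e\mid V_j(e))$ over the $n'd$ entries. Then
$$\ln2\ge\eta_0\ge\eta_1\ge\dots\ge0.\tag{7}$$

Fix $0\le j<J$. Divide $[n']$ into $N=n'/L$ consecutive blocks of length $L=K^{j+1}$, and note that $N\ge\alpha^2$. For block $a$ and coordinate $i$, put
$$X_{a,i}=\sum_{t\in\text{block }a}x_{t,i}\,\mathbf 1[\rho_{t,i}=j].$$
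Let $p=\Pr[\rho_e=j]$, so that $Lp=K-1$. Unconditionally, the $X_{a,i}$ are independent $\mathrm{Bin}(L,p/2)$ variables. Their variances are at most $K$.

*Step 2: the sum is nearly known.* The vector $\sum_aX_a$ equals $c_n$ minus the contributions of labels below $j$ and of labels above $j$. The first contribution is determined by $W_j$. Each coordinate of the second is $\mathrm{Bin}(n',1/(2L))$, with variance at most $N/2$. Estimating $c_n$ by $\hat c_n$ and the second contribution by its mean gives
$$\operatorname{mmse}\Big(\sum_aX_a\,\Big|\,W_j\Big)\le2d\alpha^2+dN\le3Nd.\tag{8}$$

*Step 3: the block sums remain uncertain.* Let $A$ be the set of entries in block $a$ with label $j$. Let $Z$ list the values of all label-$j$ entries outside that block. Let $P_a$ be the law of $x_A$ given $(W_j,Z)$, and let $Q_a$ be the product of the laws of the individual $x_e$, $e\in A$, given $W_j$.

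Write $\bar P_a,\bar Q_a$ for the induced laws of $X_a$, and $\|\bar Q_a\|_\infty$ for the largest atom of $\bar Q_a$. Data processing gives
$$H(\bar P_a)=\mathbb E_{\bar P_a}[-\ln\bar Q_a]-D(\bar P_a\|\bar Q_a)\ge-\ln\|\bar Q_a\|_\infty-D(P_a\|Q_a).$$
Since $(W_j,Z)$ determines $X_{-a}$,
$$H(X_a\mid X_{-a},W_j)\ge\mathbb E[-\ln\|\bar Q_a\|_\infty]-\mathbb E\,D(P_a\|Q_a).\tag{9}$$

For fixed labels, the expected divergence equals $\sum_{e\in A}H(x_e\mid W_j)-H(x_A\mid W_j,Z)$. By the chain rule, this is at most
$$\sum_{e\in A}\big[H(x_e\mid W_j)-H(x_e\mid W_j,Z,x_{A\setminus e})\big].$$
On the event $\rho_e=j$, the two conditionings are $V_j(e)$ and $V_{j+1}(e)$. This event has probability $p$ and is independent of $(x_e,V_{j+1}(e))$. Averaging over labels and summing over blocks gives
$$\sum_a\mathbb E\,D(P_a\|Q_a)\le pn'd\,(\eta_j-\eta_{j+1})\le NdK(\eta_j-\eta_{j+1}).\tag{10}$$

Next call $e$ *balanced* if $\Pr[x_e=1\mid V_j(e)]\in[\kappa,1-\kappa]$. Let $r_i$ be the number of balanced entries of $A$ in coordinate $i$. Under $Q_a$, the coordinates of $X_a$ are independent sums of independent bits. By Fourier inversion, the largest atom in coordinate $i$ is at most
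$$\frac1{2\pi}\int_{-\pi}^\pi e^{-2r_i\kappa(1-\kappa)\sin^2(\omega/2)}\,d\omega\le\frac{C_\varepsilon}{\sqrt{1+r_i}}.$$

The number of entries of $A$ in coordinate $i$ is binomial with mean $K-1$. By Lemma 1(c), the expected number of unbalanced ones is at most $4\delta(K-1)$. Chebyshev's and Markov's inequalities show that $r_i\ge(K-1)/4$, except with probability at most $4/(K-1)+16\delta$. Since $\delta\ln K\le1$, it follows that
$$\mathbb E[-\ln\|\bar Q_a\|_\infty]\ge d\big(\tfrac12\ln K-C_\varepsilon\big).$$
Together with (9) and (10), this verifies the entropy hypothesis of Lemma 2 with $\gamma=C_\varepsilon+K(\eta_j-\eta_{j+1})$.

*Step 4: summing over layers.* For an offset $o\in[L]$, put $S_a=s_{(a-1)L+o}$. Lemma 1(a) shows that $X_{<a}$ and $X_{>a}$ are independent given $(W_j,S_a)$. Apply Lemma 2 with $w=0$ and, by (8), $\nu=3$. Since $W_{j+1}$ determines $X$, averaging over $o$ gives
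$$\frac1{n'd}\sum_{\tau=1}^{n'}\big[H(s_\tau\mid W_j)-H(s_\tau\mid W_{j+1})\big]\ge\frac14\ln K-C_\varepsilon-4K(\eta_j-\eta_{j+1}).$$
Now sum over $j<J$ and use (7). Because $\ell-\ln(2K)\le J\ln K\le\ell$,
$$\frac1{n'd}\sum_{\tau=1}^{n'}H(s_\tau\mid y)\ \ge\ \frac J4\ln K-C_\varepsilon J-4K\ln2\ \ge\ \frac\ell4-C_\varepsilon\frac\ell{\ln\ell}.\tag{11}$$
The left side is at most $b\ln2$. ∎

#### A.2.2 Proof of Theorem 2

We split the entropy of a state into its information about distant inputs and the entropy that remains once those inputs are known. Lemma 2 bounds the first part. The precision needed for nearby inputs bounds the second.

Put $q=\lceil\sqrt\Lambda\,\rceil$ and $w=\lceil\sqrt\ell\,\rceil<n$. Take all entries independent and uniform on $\{0,1/q,\dots,(q-1)/q\}$, and set $X_t=qx_t$. Let $\gamma=\varepsilon+3$. By Lemma 1(b) and the chain rule, every set $D$ of times satisfies
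$$H(X_D\mid X_{-D},y)\ge|D|\,d\,(\ln q-\gamma).\tag{12}$$
Accuracy gives $\operatorname{mmse}(\sum_tX_t\mid y)\le q^2d\alpha^2\le4nd$.

With $T_\tau=\{t:|t-\tau|>w\}$, decompose
$$H(s_\tau\mid y)=I(s_\tau;X_{T_\tau}\mid y)+h_\tau,\qquad h_\tau:=H(s_\tau\mid X_{T_\tau},y).$$
Lemma 2 applies with $K=q^2$, $\nu=4$, $W=y$ and $S_\tau=s_\tau$. It gives
$$\frac1{nd}\sum_\tau I(s_\tau;X_{T_\tau}\mid y)\ge\frac\ell4-C_\varepsilon\sqrt\ell.\tag{13}$$

To bound $h_\tau$, first condition on $y$ and all the states. By Lemma 1(a), the conditional variances add, so
$$\sum_t\operatorname{mmse}(X_t\mid y,s_{t-1},s_t)=\operatorname{mmse}\Big(\sum_tX_t\,\Big|\,y,s_0,\dots,s_n\Big)\le4nd.$$
By (2), the entropies $r_t=H(X_t\mid y,s_{t-1},s_t)$ therefore sum to at most $3nd$.

For $1\le a\le n-w$, let $D=\{a+1,\dots,a+w\}$. This set is disjoint from $T_\tau$ whenever $a\le\tau\le a+w$. Using (12),
$$\sum_{\tau=a}^{a+w}h_\tau\ \ge\ H(s_a,\dots,s_{a+w}\mid X_{-D},y)\ \ge\ I(s_a,\dots,s_{a+w};X_D\mid X_{-D},y)\ \ge\ wd(\ln q-\gamma)-\sum_{t\in D}r_t.$$
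Sum over $a$. Each $h_\tau$ appears at most $w+1$ times, and each $r_t$ at most $w$ times. Hence
$$\frac1{nd}\sum_\tau h_\tau\ge\frac w{w+1}\Big(1-\frac wn\Big)\frac\ell2-\gamma-3\ge\frac\ell2-C_\varepsilon\sqrt\ell.$$
Adding (13) gives $b\ln2\ge\frac34\ell-C_\varepsilon\sqrt\ell$. ∎

### A.3 Matching mechanisms

#### A.3.1 Proof of Theorem 3

We first prove privacy for unbounded registers, and then truncate them. Independent copies handle the $d$ coordinates, so let $d=1$. We may also assume $\varepsilon\le1$.

Let $\mathcal N_h(v)$ be the law on $h\mathbb Z$ with mass proportional to $e^{-z^2/(2v)}$. A draw $Z$ from this law satisfies $\mathbb Ee^{uZ}\le e^{u^2v/2}$ for all real $u$ (Canonne et al., 2020). Put $\sigma=C_\varepsilon\mathcal L$ with a sufficiently large constant.

*Step 1: the mechanism.* Let $h_1=1$ for binary inputs and $h_1=m^{-k}$ for real inputs. Let $h_2=\dots=h_k=1$. For $1\le j\le k$, register $z_j$ changes only at its *ticks*, the times $t\equiv1\pmod{m^{2j-2}}$.

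- At a tick with $t\equiv1\pmod{m^{2j-1}}$, it *restarts* from a fresh draw of $\mathcal N_{h_j}(m\sigma^2)$.
- At every other tick, a fresh draw of $\mathcal N_{h_j}(\sigma^2)$ is added to it.

There is also a walk $z_0$, started at zero, whose ticks are the times $t\equiv1\pmod{m^{2k}}$. For binary inputs, it adds a draw of $\mathcal N_1(\sigma^2)$ at each tick. For real inputs, it adds a continuous centered Gaussian at every step. The variance $\sigma_t^2$ of this Gaussian is $\sigma^2$ at ticks and $\sigma^2h_1^2$ otherwise.

The output is
$$\hat c_t=c_t+z_0(t)+z_1(t)+\dots+z_k(t).$$
It can be computed from $\hat c_{t-1}$, $x_t$, the previous values of $z_1,\dots,z_k$, and the fresh draws. Thus $z_0$ is never stored, and the secret state is $(z_1,\dots,z_k)$.

*Step 2: absorbing a change of input.* Changing the input at time $t_1$ by $\theta\in[-1,1]$ adds $\theta\mathbf 1_{[t_1,\infty)}$ to the output sequence. For $1\le j\le k$, let $t_{j+1}$ be the least integer $t\ge t_j$ with $t\equiv1\pmod{m^{2j}}$. Then
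$$\mathbf 1_{[t_1,\infty)}=\sum_{j=1}^k\mathbf 1_{[t_j,t_{j+1})}+\mathbf 1_{[t_{k+1},\infty)}.$$

The time $t_j$ is a tick of $z_j$, and $t_{j+1}$ is a restart of $z_j$. If $t_j<t_{j+1}$, we can therefore add $\theta\mathbf 1_{[t_j,t_{j+1})}$ to $z_j$ by adding $\theta$ to the draw at $t_j$ and to each later restart before $t_{j+1}$. This changes at most one ordinary draw and at most $m$ restarts. The last indicator changes one draw of $z_0$. Draws after time $n$ are ignored.

Denote the draws by $g_i$, their variance parameters by $v_i$, and their shifts by $a_i$. We have shown that
$$\mu^2:=\sum_i\frac{a_i^2}{v_i}\le\frac{2k+1}{\sigma^2}.$$
For binary inputs, the shifts are integers. The privacy loss between the shifted and unshifted draws is then $\sum_ia_ig_i/v_i+\mu^2/2$. Except with probability $\delta/2$, it is at most
$$\mu\sqrt{2\ln(2/\delta)}+\mu^2/2\le\varepsilon.$$
The untruncated binary mechanism is therefore $(\varepsilon,\delta/2)$-private. For real inputs, the same calculation applies to the *ideal* mechanism in which every draw is a continuous Gaussian.

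*Step 3: the real mechanism is close to the ideal one.* For $1\le j\le k$, let $u_j$ list the values of $(z_j+\dots+z_k)/h_j$ at the ticks of $z_j$, and put $u_{k+1}=0$. Extending these sequences as constants between ticks gives $z_j=h_ju_j-u_{j+1}$. Since $1/h_1$ is an integer, the register draws correspond linearly and bijectively to $u=(u_1,\dots,u_k)\in\mathbb Z^D$, with $D\le kn$.

Let $f=h_1u_1+z_0\in\mathbb R^n$ be the output noise. The joint density of $(u,f)$ is proportional to $e^{-\Phi(u,f)/2}$, where
$$\Phi(u,f)=\sum_{j=1}^k\Phi_j(h_ju_j-u_{j+1})+\sum_{t=1}^n\frac{\big(\nabla(f-h_1u_1)\big)_t^2}{\sigma_t^2}.$$
Here $\nabla$ takes first differences, with value zero at time zero. The quadratic form $\Phi_j(z)$ is the sum of $g_i^2/v_i$ over the draws that produce the path $z$ in register $j$. The ideal mechanism has the same density formula, with $u\in\mathbb R^D$.

Expanding the differences gives $\Phi_j(h_ju_j)\le4\|u_j\|^2/\sigma^2$. The path $u_{j+1}$ changes only at restarts of $z_j$, and each of its entries covers at most $m$ restarts. Hence $\Phi_j(u_{j+1})\le\|u_{j+1}\|^2/\sigma^2$. At $f=0$, the last sum in $\Phi$ is at most $4\|u_1\|^2/\sigma^2$. Thus $\Phi(u,0)=u^\top Pu$ with
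$$0\prec P\preceq\frac{14}{\sigma^2}I.$$

For fixed $f$, complete the square in $u$ around a center $\bar u$. Poisson summation gives
$$\frac{\sum_{u\in\mathbb Z^D}e^{-\Phi(u,f)/2}}{\int_{\mathbb R^D}e^{-\Phi(u,f)/2}\,du}=\sum_{\omega\in\mathbb Z^D}e^{-2\pi^2\omega^\top P^{-1}\omega}\cos(2\pi\langle\omega,\bar u\rangle).$$
Uniformly in $f$, this differs from one by at most
$$\zeta=\Big(\sum_{r\in\mathbb Z}e^{-\sigma^2r^2}\Big)^D-1\le\exp\big(3kn\,e^{-\sigma^2}\big)-1\le\frac\delta{32}.$$
After normalization, the actual and ideal laws of $f$ are within $2\zeta\le\delta/16$ in total variation.

*Step 4: truncation.* After every update, clip each register to $[-R,R]$, where
$$R=\Big\lceil2\sigma\sqrt{m\ln(32nk/\delta)}\Big\rceil\le C_\varepsilon\sqrt m\,\mathcal L^{3/2}.$$
An untruncated register is subgaussian with variance parameter $2m\sigma^2$. By a union bound, clipping occurs with probability at most $\delta/16$.

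On every input, the resulting mechanism is thus within $\delta/8$ in total variation of an $(\varepsilon,\delta/2)$-private one. Since $\delta/2+(1+e^\varepsilon)\delta/8\le\delta$, it is $(\varepsilon,\delta)$-private. Its error is at most $kR+\sigma\sqrt{1+2n/m^{2k}}$, and it has at most $(2R+1)^k/h_1$ secret states. These give the stated bounds. ∎

#### A.3.2 Proof of Corollary 4

Let $c$ be as in Theorem 3. Theorems 1 and 2 give $\Lambda\le n^{\beta/c+o(1)}$. Together with $\alpha^\ast\ge1$, this is the claimed lower bound.

For the upper bound, fix $0<\theta<\min\{\beta/c,1\}$. Apply Theorem 3 with $k=\lceil\sqrt{\ln n}\,\rceil$ and $m=\lfloor n^{\theta/(2k)}\rfloor$. The memory is at most $(c\theta+o(1))\log_2n$, and the error is at most $n^{(1-\theta)/2+o(1)}$. Now let $\theta$ increase to $\min\{\beta/c,1\}$.

If $\beta>c$, take $m=\lceil(\ln n)^A\rceil$ and $k=\lceil\ln n/(2\ln m)\rceil$. Then $m^{2k}\ge n$, so the error is polylogarithmic. The memory is at most $(c+O(1/A)+o(1))\log_2n$, which is within the budget for a large constant $A$. ∎

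### A.4 Total memory

#### A.4.1 Proof of Corollary 5

For the lower bound, we add the information that the state shares with the transcript to the conditional entropy in (11).

Let $n_0=\lfloor n/2\rfloor$ and draw $U$ uniformly from $\{0,\dots,n_0\}^d$. In coordinate $i$, let the first $n_0$ inputs be $U_i$ ones followed by zeros. Given $U$, the remaining steps form an $(\varepsilon,\delta)$-private mechanism with initial state $s_{n_0}$ and transcript $y_{>n_0}$. Its estimates $\hat c_t-U$ have error $\alpha$.

Feed this mechanism the input distribution from the proof of Theorem 1, independently of $U$. Since $\alpha=n^{o(1)}$, averaging (11) over $U$ gives a time $n_0<\tau<n$ with
$$H(s_\tau\mid y_{>n_0},U)\ge d\big(\tfrac14-o(1)\big)\ln n.$$

The mechanism cannot reread its outputs, so $c_\tau\to s_\tau\to\hat c_{\tau+1}$ is a Markov chain. Also $H(c_\tau)\ge H(U)\ge d\ln(n/2)$ and $\mathbb E\|\hat c_{\tau+1}-c_\tau\|^2\le d(\alpha+1)^2$. By data processing and (2),
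$$I(s_\tau;y_{>n_0},U)\ge I(c_\tau;\hat c_{\tau+1})\ge d\Big(\ln\frac n{2(\alpha+1)}-\frac32\Big).$$
Adding the two bounds gives $H(s_\tau)\ge d(\frac54-o(1))\ln n$.

For the upper bound, use the binary mechanism of Theorem 3 with $m^{2k}\ge n$. Then $z_0$ consists of a single draw. Store it as one more clipped register, replacing $k$ by $k+1$ in the definition of $R$. Also store $c_t$, which has $n+1$ possible values. The output is now a function of the state.

Taking $k=\lceil\sqrt{\ln n}\,\rceil$ and $m=\lceil n^{1/(2k)}\rceil$ gives error $n^{o(1)}$ with $(\frac54+o(1))\log_2n$ bits. The last choice of parameters in the proof of Corollary 4 gives the polylogarithmic statement. ∎

## Appendix B. Related literature

**Continual counting and compact noise.** Tree mechanisms were introduced by Dwork et al. (2010) and Chan et al. (2011), and our hierarchy of time scales descends from them. Bairaktari et al. (2026) and Harrison and Leeman (2026) prove tight error lower bounds without a memory restriction. Dvijotham et al. (2024) reach near-optimal factorization error with $O(\log^2n)$ real buffers, and error $O(n^{1/6})$ with one buffer. The case $k=1$ of Theorem 3 recovers the latter exponent. Our results count bits, allow every mechanism, and match at the leading constant.

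**Space lower bounds.** Andersson and Yehudayoff (2025) bound the space needed to compute a prescribed convolution with continuous operations. Dinur et al. (2023) separate private from nonprivate space under cryptographic assumptions. Epasto et al. (2026) give unconditional bounds for user-level privacy, including for distinct elements. Braverman et al. (2020) relate variance to information in nonprivate streaming algorithms for sums of random bits. In the model of Theorems 1 and 2, a nonprivate counter needs no secret state at all, so the whole cost is due to privacy.

**Proof techniques.** Lemma 2 bounds the information in a variable that makes two others conditionally independent. This is the quantity minimized in the common information of Wyner (1975). Its analytic tool is the identity of Guo et al. (2005). Bounds on mutual information from differential privacy, like Lemma 1(b), go back to McGregor et al. (2010). The telescoping in (7) and (10) is a form of the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). The comparison of discrete and continuous noise in Theorem 3 uses lattice smoothing (Micciancio and Regev, 2007; Peikert, 2010).
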